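# Deciding Projectivity in Markov Logic Networks with Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov Logic Network (MLN) is *projective* if its marginal probabilities do not depend on the size of the domain. With two variables and finite weights, the projective MLNs are known to be Relational Block Models. Hard constraints in three or more variables give many more projective models, including random rankings, Pólya's urn and a Chinese restaurant process. We give necessary and sufficient conditions for projectivity of every quantifier-free MLN over unary and binary predicates, with any number of variables and arbitrary hard constraints. The conditions involve only worlds of explicitly bounded size, so projectivity is decidable. This also settles the three-variable fragment over predicates of any arity. With quantifiers, the problem is undecidable. Finally, we show that the partition function of every projective MLN in our class is eventually a product of exponentials and Gamma functions.

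## 1 Introduction

A statistical relational model defines one distribution for each domain size, and these distributions need not agree with each other. They agree when the model is *projective* [13, 22]. A query can then be answered on the individuals that it mentions, without knowing the size of the population.

Malhotra and Serafini [17] characterized projectivity for Markov Logic Networks (MLNs) [20] with two variables and finite weights. Their criterion is a finite system of equations on the weights, and its solutions are Relational Block Models (RBMs). They left a criterion for general MLNs as an open problem. Their proof uses a formula for the partition function that is special to two variables. With three variables, weighted model counting can already be $\#\mathrm P_1$-hard [4].

The general problem has a second difficulty. Knowledge such as transitivity is expressed by *hard constraints*, and these produce projective models that are not block models. For instance, the axioms of a linear order define a projective MLN, because every order on $n$ elements has exactly $n+1$ extensions to a new element. In such models, projectivity is an infinite family of exact counting identities, with one identity for each world. It is not evident that any finite computation can verify all of them.

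We show that one can. For quantifier-free MLNs over unary and binary predicates, with any number of variables and arbitrary hard constraints, we prove the following.

- Projectivity is equivalent to three conditions on worlds of explicitly bounded size (Theorem 1).
- For a projective MLN, $Z(n+1)/Z(n)=f^n p(n)$ for all large $n$, where $Z$ is the partition function, $f$ is a constant and $p$ is a polynomial (Theorem 2). RBMs have constant $p$.
- Projectivity is decidable, and any failure of it appears below a computable domain size that does not depend on the weights (Theorem 3).

The main step is an extrapolation argument. We partition the ways of attaching a new element to a large world into few classes of product form. A random linear functional then annihilates all the classes at once. This expresses the total weight of the extensions of the world through the same quantity for its proper sub-worlds.

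Sections 2 and 3 cover related work and notation. Section 4 reduces projectivity to counting identities, and Section 5 proves the criterion. Section 6 determines the partition function. Section 7 gives projective models outside the earlier characterizations, and Section 8 treats decidability and learning. Two combinatorial lemmas are proved in the Appendix.

## 2 Related work

Shalizi and Rinaldo [22] characterize the exponential families that are projective for all parameter values. Jaeger and Schulte [13] give a sufficient syntactic condition for MLNs. In [14] they represent all projective families by exchangeable arrays, but this representation does not tell us whether a given MLN is projective. The closest work to ours is [17], where the dependence of projectivity on the weights is determined for two variables. Weitkämper [23] classifies the projective families of generalised probabilistic logic programs. He also points out that the real weights of [17] make every world possible, and proposes general projective MLNs as a subject for further study. Koponen [16] studies MLNs as the domain grows, and Mittal et al. [18] rescale the weights with the domain size. We know of no earlier criterion or decision procedure for MLNs with hard constraints in more than two variables.

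Several of our tools come from other areas. The connection between constant extension counts and invariant measures is classical in the study of homogeneous structures [5]. Lemma 1 adapts the disambiguation argument of Alon, Hanneke, Holzman and Moran [2]; a version of that argument for several labels appears in [11, Lemma 98]. Lemma 2 consists of standard facts on hitting sets [6]. Lemma 3 is inspired by random restrictions in circuit complexity [9]. The change of measure in Lemma 5 is related to the blow-up theorem of Rödl and Schacht [21], and the entropy estimate in Lemma 6 follows Aldous [1] and Janson [12]. We prove each of these lemmas in the form that we use.

## 3 Background

**Basic Definitions.** We write $[n]=\{1,\dots,n\}$. Unless stated otherwise, the language is a finite nonempty set of unary and binary predicates. Equality is allowed, and there are no constants or function symbols. An $n$-world is an interpretation on $[n]$, and $\omega\downarrow I$ is the sub-world induced by $I$.

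**Types and Multi-relational Graphs.** A *1-type* is a 1-world and a *2-type* is a 2-world. Let $u$ be the number of 1-types, $\Sigma$ the set of 2-types, and $q=|\Sigma|\ge4$. For distinct elements $a,b$ of a world $\omega$, let $\omega_{ab}\in\Sigma$ be the 2-type of $(a,b)$. It includes the 1-types of both elements. For $n\ge2$, an $n$-world is determined by $(\omega_{ab})_{a<b}$.

**Markov Logic Networks.** An MLN $\Phi$ is a finite set of quantifier-free formulas $\phi_j$ with weights $\theta_j\in\mathbb R\cup\{\infty\}$. We fix $k\ge3$ such that every formula has at most $k$ variables. Formulas of weight $\infty$ are *hard*. A world is *legal* if it satisfies all groundings of the hard formulas, and $K_n$ is the set of legal $n$-worlds. The distribution $P^{(n)}$ is supported on $K_n$, where it is proportional to
$$\exp\Bigl(\sum_{\theta_j<\infty}\theta_j\cdot\#\{\text{true groundings of }\phi_j\}\Bigr).$$
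A world is legal exactly when all its sub-worlds with at most $k$ elements are legal.

**Chains.** The *$c$-chain* of length $n$ is the world with $\omega_{ab}=c$ for all $a<b$. By Ramsey's theorem [10], every world with $q^{qk}$ elements contains a chain of length $k$. If that chain is legal, then so are the chains of all lengths with the same $c$. Hence it is decidable whether all $K_n$ are nonempty. We assume throughout that they are, so that all $P^{(n)}$ are defined.

**Projectivity.** The MLN is *projective* if, for every $n$, the marginal of $P^{(n+1)}$ on $[n]$ is $P^{(n)}$. In that case, Kolmogorov's extension theorem gives an exchangeable random world on $\mathbb N$ with these marginals. By the Aldous–Hoover theorem [15, Theorem 7.22], this world can be generated as
$$\omega_{ab}=\Theta(U_\emptyset,U_a,U_b,U_{\{a,b\}})\qquad(a\ne b),\tag{1}$$
where $\Theta$ is measurable and the variables $U$ are independent and uniform on $[0,1]$.

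## 4 Markov Logic Networks with Hard Constraints: A Normal Form

Group the groundings of $\Phi$ by the set of elements that they use. This gives
$$P^{(n)}(\omega)\ \propto\prod_{I\subseteq[n],\ 1\le|I|\le k}\psi(\omega\downarrow I),\tag{2}$$
where $\psi$ is invariant under isomorphism, positive on legal worlds, and taken to be zero on illegal ones. We write $s_i=\psi(i)$ for a 1-type $i$ and $t(c)=\psi(c)$ for a 2-type $c$. For $T\subseteq\Sigma$, let $t(T)=\sum_{c\in T}t(c)$.

**Definition 1.** Let $\omega$ be a legal world with domain $A$, and let $i\in K_1$. A *link* is a partial map $y$ from $A$ to $\Sigma$, viewed as a set of pairs $(a,c)$. It is *admissible* if $\omega\downarrow\operatorname{dom}y$ has a legal extension by a new element $v$ of 1-type $i$ in which each $(a,v)$ has 2-type $y(a)$. The set of admissible links is $L_i(\omega)$. The *extension weight* of $\omega$ is
$$e(\omega)=\sum_{i\in K_1}s_i\sum_{\substack{y\in L_i(\omega)\\ \operatorname{dom}y=A}}\ \prod_{a\in A}t(y(a)).$$
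A *conflict* is an inadmissible link with at most $k-1$ pairs.

Conflicts are nonempty, and a link is admissible exactly when it contains no conflict.

Suppose that $\psi$ is constant on $K_j$ for each $3\le j\le k$. These factors then cancel from (2), and we omit them from the partition function $Z(n)$. Thus
$$P^{(n)}(\omega)=\frac{w(\omega)}{Z(n)},\qquad w(\omega)=\prod_a s_{\omega\downarrow\{a\}}\prod_{a<b}t(\omega_{ab})\qquad(\omega\in K_n).\tag{3}$$

**Proposition 1.** *An MLN of the form (3) is projective if and only if $e$ is constant on every $K_n$. The constant is then $e_n=Z(n+1)/Z(n)$.*

*Proof.* The marginal of $P^{(n+1)}$ is $w(\omega)e(\omega)/Z(n+1)$ at a legal $n$-world $\omega$, and zero at an illegal one. It equals $P^{(n)}$ exactly when it is proportional to $w$ on $K_n$. ∎

## 5 Projectivity in Markov Logic Networks with Hard Constraints

Our criterion limits how many conflicts can behave independently of each other. We make this precise as follows.

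**Definition 2.** A *question* on a finite set $H$ is a list of at least two subsets of $H$, called its *features*. A set of questions is *shattered* by $H'\subseteq H$ if, for every choice of one feature from each question, some member of $H'$ lies in all the chosen features. If $H'$ is not mentioned, it is $H$.

We regard a conflict $F$ as a question on $L_i(\omega)$ with the $|F|+1\le k$ features
$$\{y:(a,c)\in y\}\ \text{ for }(a,c)\in F,\qquad\text{and}\qquad\{y:\operatorname{dom}F\subseteq\operatorname{dom}y\}.$$

Put
$$h=q^{2qk},\qquad m=h^2,\qquad N=h^{8k}=q^{16qk^2}.$$
The three conditions are the following.

- **(P1)** For each $3\le j\le k$, the function $\psi$ is constant on $K_j$.
- **(P2)** For every legal world $\omega$ with at most $km$ elements and every $i\in K_1$, no $m$ conflicts are shattered.
- **(P3)** For each $n\le N$, the function $e$ is constant on $K_n$.

Shattered conflicts remain shattered when the world is restricted to the union of their domains. Hence (P2) implies the same statement for legal worlds of every size.

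We need two combinatorial lemmas, which are proved in the Appendix.

**Lemma 1 (Partition).** *Let $Q_1,\dots,Q_M$ be questions on a finite nonempty set $H$, each with at most $\kappa$ features. Let each question come with a partition of $H$ into at most $r$ parts, called its answers, such that its features are unions of answers. Suppose that no $d$ questions are shattered, and put $D=\kappa d\ln(M+1)$.*

*Then $H$ has a partition into at most $(Mr+1)^D$ nonempty classes of the form $A_1\cap\dots\cap A_M$. Each $A_j$ is either the complement of a feature of $Q_j$ or an answer of $Q_j$, and in each class the second case is used for at most $D$ indices.*

A *transversal* of a family of sets is a set that meets every member of the family.

**Lemma 2 (Transversals).** *Let $\mathcal H$ be a finite family of nonempty sets of size less than $k$. It has at most $k^z$ minimal transversals of size $z$. The union of its minimal transversals of size at most $z$ has at most $k!\,(z+k)^k$ elements.*

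### 5.1 Sufficiency

**Lemma 3 (Sufficiency).** *An MLN that satisfies (P1), (P2) and (P3) is projective.*

*Proof.* By Proposition 1, it suffices to show by induction that $e$ is constant on $K_n$. By (P3) we may assume $n>N$. Let $\omega,\omega'\in K_n$. We will find real numbers $\lambda_1,\dots,\lambda_n$ such that
$$\sum_{Y\subseteq[n]}\Bigl(\prod_{a\in Y}(-\lambda_a)\Bigr)\,e\bigl(\omega\downarrow([n]\setminus Y)\bigr)=0,\tag{4}$$
and such that the same equation holds for $\omega'$. By induction, the terms with $Y\ne\emptyset$ are the same in both equations. Hence $e(\omega)=e(\omega')$ will follow.

Put $x=n^{1/(2k)}$, so that $x\ge h^4\ge4^{96}$.

*Step 1: Partitioning the links.* For each of the two worlds and each $i\in K_1$, apply Lemma 1 to the admissible links. The questions are the conflicts. Two links belong to the same answer of $F$ if they have the same restriction to $\operatorname{dom}F$, undefined values included. We have $\kappa=k$, $M\le(qn)^{k-1}$ and $r=(q+1)^{k-1}$, and by (P2) we can take $d=m$. Therefore $Mr+1\le n^{2k}$ and $D\le4k^3h^2\ln x$. The total number of classes, over both worlds and all $i$, is at most
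$$2u\exp(16k^5h^2\ln^2x)\le\exp(h^3\ln^2x)\le\exp(x/4).\tag{5}$$

A class $C$ imposes one of three conditions for each conflict $F$:

- a specified pair of $F$ is not in $y$;
- $\operatorname{dom}F\not\subseteq\operatorname{dom}y$;
- the restriction of $y$ to $\operatorname{dom}F$ is a specified admissible link.

Each of these rules out $F\subseteq y$. So *every* link that satisfies the conditions of $C$ is admissible, and belongs to $C$.

Collecting the conditions, we obtain the following description of $C$. There is a set $A_0$ of at most $kD$ elements on which the restriction of $y$ is prescribed. For each $a\notin A_0$ there is a set $T_a\subseteq\Sigma$ that must contain $y(a)$ whenever $y(a)$ is defined. Finally, there is a family $\mathcal H$ of nonempty sets of size less than $k$, none of which may be contained in $\operatorname{dom}y$.

Let $G_C(Y)$ be the sum of $\prod_a t(y(a))$ over the links $y\in C$ with domain $[n]\setminus Y$. The description gives
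$$G_C(Y)=\gamma\cdot\mathbf 1[Y\cap A_0=Y_0]\cdot\mathbf 1[Y\text{ is a transversal of }\mathcal H]\prod_{a\notin A_0\cup Y}t(T_a)\tag{6}$$
for a constant $\gamma$ and a set $Y_0\subseteq A_0$. For either world, the extension weight in (4), as a function of $Y$, is a linear combination of the functions $G_C$. It is therefore enough to achieve
$$\sum_Y\Bigl(\prod_{a\in Y}(-\lambda_a)\Bigr)G_C(Y)=0\tag{7}$$
for all classes simultaneously.

*Step 2: Choosing the coefficients.* Form a random set $R$ by including each $a\in[n]$ independently with probability $1/(2k)$. For $a\in R$, independently choose a uniformly random subset $T'_a\subseteq\Sigma$ and put $\lambda_a=t(T'_a)$. For $a\notin R$, put $\lambda_a=0$. Only sets $Y\subseteq R$ then contribute to (7).

Fix a class $C$. Let $z=\lfloor x\rfloor$, and let $V$ be the union of the minimal transversals of $\mathcal H$ of size at most $z$. Suppose that the following two events occur.

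(a) The set $R$ contains no minimal transversal of size greater than $z$.

(b) Some $a\in R\setminus(A_0\cup V)$ has $T'_a=T_a$.

This element $a$ belongs to no minimal transversal contained in $R$. So a set $Y\subseteq R\setminus\{a\}$ is a transversal exactly when $Y\cup\{a\}$ is one. By (6),
$$G_C(Y)=\lambda_aG_C(Y\cup\{a\}).$$
The terms of $Y$ and $Y\cup\{a\}$ cancel, and (7) holds.

*Step 3: The probability of failure.* By Lemma 2, event (a) fails with probability at most
$$\sum_{j>z}k^j(2k)^{-j}=2^{-z}\le2^{1-x}.$$
The same lemma gives $|V|\le(2kx)^k\le n/4$. Also $|A_0|\le kD\le n/4$. So at least $n/2$ elements are available for event (b), and it fails with probability at most
$$\exp\bigl(-n/(k2^{q+2})\bigr)\le\exp(-x).$$
By (5), the probability that (7) fails for some class is at most
$$\exp(x/4)\bigl(2^{1-x}+\exp(-x)\bigr)<1.$$
Hence the required numbers $\lambda_a$ exist. ∎

### 5.2 Necessity

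In this subsection $\Phi$ is projective, and its random world is generated by (1). We study this world under changes of the law of the variables $U$.

Fix $j\ge2$ and a probability vector $\alpha$ on $[j]$. Choose subsets of $[0,1]$ of positive measure, denoted by $J_\emptyset$, by $J_p$ for $p\in[j]$, and by $J_{pp'}=J_{p'p}$ for $p\ne p'$. Put $J_{pp}=[0,1]$. Give the elements $a$ independent labels $\pi(a)$ with law $\alpha$. Given the labels, draw the variables independently and uniformly, with
$$U_\emptyset\in J_\emptyset,\qquad U_a\in J_{\pi(a)},\qquad U_{\{a,b\}}\in J_{\pi(a)\pi(b)}.$$
We call the resulting exchangeable law $\nu$ a *tilt*. On the variables with indices in $[n]$, its density with respect to the original law is at most $\exp(O(n^2))$. If all $J_{pp'}$ equal $[0,1]$, we call $\nu$ a *vertex tilt*, and the density is at most $\exp(O(n))$.

**Lemma 4.** *Let $G$ be a bounded measurable function of the variables with indices in $[j]$ that is almost surely invariant under permutations of $[j]$. If $\mathbb E_\nu G=0$ for every tilt with $j$ labels, then $G=0$ almost surely. If $G$ does not depend on the variables $U_{\{a,b\}}$, then vertex tilts suffice.*

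*Proof.* For fixed sets $J$, we have
$$\mathbb E_\nu G=\sum_{\pi\in[j]^j}\alpha_{\pi(1)}\cdots\alpha_{\pi(j)}\,\mathbb E_\nu[G\mid\pi].$$
This homogeneous polynomial in $\alpha$ vanishes on the simplex, so all its coefficients are zero. By symmetry, the coefficient of $\alpha_1\cdots\alpha_j$ is $j!\,\mathbb E_\nu[G\mid\pi=\mathrm{id}]$. Thus $G$ has integral zero over every product of measurable sets, and so vanishes almost surely. ∎

**Lemma 5.** *Condition (P1) holds.*

*Proof.* Otherwise, let $j\ge3$ be the largest size for which $\psi$ is not constant on $K_j$. For a legal $n$-world with $n\ge j$, let $g(\omega)$ be the average of $\ln\psi(\omega\downarrow I)$ over all $j$-element sets $I$. Let $\mu_n$ be the maximum of $g$ on $K_n$. Averaging over sub-worlds shows that $\mu_n$ is nonincreasing. Let $\mu$ be its limit.

By (2), any two worlds in $K_n$ satisfy
$$\ln P^{(n)}(\omega)-\ln P^{(n)}(\omega')=\binom nj\bigl(g(\omega)-g(\omega')\bigr)+O(n^{j-1}).$$
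Since $|K_n|\le q^{n^2}$, it follows that for every tilt $\nu$ and every $\varepsilon>0$,
$$\nu\bigl(g(\omega\downarrow[n])\le\mu_n-\varepsilon\bigr)\le\exp\Bigl(-\varepsilon\binom nj+O(n^{j-1})+O(n^2)\Bigr)\longrightarrow0.$$
Hence $\mathbb E_\nu\,g(\omega\downarrow[n])\to\mu$. By exchangeability, this expectation equals $\mathbb E_\nu\ln\psi(\omega\downarrow[j])$ for every $n$. Lemma 4 now gives $\ln\psi(\omega\downarrow[j])=\mu$ almost surely. Every world in $K_j$ has positive probability, so $\psi$ is constant on $K_j$. This is a contradiction. ∎

We may therefore use (3). Let $X=(U_\emptyset,U_1,U_2,\dots)$. Given $X$, the 2-types $\omega_{ab}$ with $a<b$ are independent. Let $W_{ab}$ be the conditional law of $\omega_{ab}$, and let $S_{ab}$ be its support. Both depend only on $U_\emptyset,U_a,U_b$.

The criterion of [17] says that the 2-types compatible with a pair of 1-types always have the same total weight. The next lemma shows that this remains true when the 1-types are replaced by the latent variables.

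**Lemma 6.** *There is a constant $f>0$ such that $\ln Z(n)=\binom n2\ln f+o(n^2)$. Almost surely, $t(S_{ab})=f$ and $W_{ab}(c)=t(c)/f$ for all $c\in S_{ab}$.*

*Proof.* Almost surely, every choice of 2-types from the sets $S_{ab}$, for $a<b\le n$, is a legal world. In particular $S_{ab}\subseteq K_2$, and $\eta_{ab}=\ln t(S_{ab})$ is bounded. Summing $w$ over these worlds gives
$$\ln Z(n)\ge\sum_{a<b\le n}\eta_{ab}-O(n).$$
So for every vertex tilt $\nu$,
$$\liminf_n\frac{\ln Z(n)}{\binom n2}\ge\mathbb E_\nu\eta_{12}.\tag{8}$$

For the other direction, the law of $\omega\downarrow[n]$ under $\nu$ is at most $\exp(O(n))P^{(n)}$. Write $\operatorname{Ent}$ for entropy under $\nu$. Taking expectations in $\ln Z(n)=\ln w-\ln P^{(n)}$ gives
$$\ln Z(n)\le\binom n2\mathbb E_\nu\ln t(\omega_{12})+\operatorname{Ent}(\omega\downarrow[n])+O(n).$$
Let $\tilde U$ denote the first $\ell$ binary digits of $U$. Subadditivity of entropy gives
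$$\operatorname{Ent}(\omega\downarrow[n])\le(n+1)\ell\ln2+\binom n2\operatorname{Ent}(\omega_{12}\mid\tilde U_\emptyset,\tilde U_1,\tilde U_2).$$
A vertex tilt does not change the conditional law $W_{12}$. Let $n\to\infty$ and then $\ell\to\infty$. By martingale convergence,
$$\limsup_n\frac{\ln Z(n)}{\binom n2}\le\mathbb E_\nu\sum_{c\in S_{12}}W_{12}(c)\ln\frac{t(c)}{W_{12}(c)}=\mathbb E_\nu[\eta_{12}-\delta],\tag{9}$$
where $\delta\ge0$ is the Kullback–Leibler divergence of $W_{12}$ from the law $t(c)/t(S_{12})$ on $S_{12}$.

By (8) and (9), the limit exists. Call it $\ln f$. For every vertex tilt, including the original law, we obtain $\mathbb E_\nu\delta=0$ and $\mathbb E_\nu\eta_{12}=\ln f$. Thus $\delta=0$ almost surely. Since $t$ is invariant under isomorphism, $\eta_{12}=\eta_{21}$ almost surely. Lemma 4 gives $\eta_{12}=\ln f$ almost surely. ∎

Call a set $T\subseteq K_2$ *full* if $t(T)=f$. Fix a legal world and a 1-type $i\in K_1$. A *box* is a partial map $\beta$ from the domain of the world to the full sets. We write $y\in\beta$ if the link $y$ has the same domain as $\beta$ and $y(a)\in\beta(a)$ on that domain. A box is *admissible* if all its links are admissible.

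**Lemma 7.** *Let $\omega_0\in K_n$ and $i\in K_1$.*

1. *There are numbers $\gamma_\beta\ge0$, indexed by the admissible boxes with domain $[n]$, such that every link $y$ with domain $[n]$ satisfies*
$$\mathbf 1[y\in L_i(\omega_0)]=\sum_\beta\gamma_\beta\,\mathbf 1[y\in\beta].\tag{10}$$
2. *There is a set $\mathcal B$ of at most $\exp\bigl(2h\ln^2(8^qn+1)\bigr)$ boxes with domain $[n]$, not necessarily admissible, such that every admissible box is a restriction of a member of $\mathcal B$.*

*Proof.* (1) The 1-type of an element $a$ is almost surely determined by $X$. Indeed, it is a function of each of the conditionally independent variables $\omega_{a,a+1}$ and $\omega_{a,a+2}$.

Consider the event that $\omega\downarrow[n]=\omega_0$, that $n+1$ has 1-type $i$, and that $\omega_{a,n+1}=y(a)$ for all $a\in[n]$. By (3), its probability is
$$\frac{w(\omega_0)s_i}{Z(n+1)}\,\mathbf 1[y\in L_i(\omega_0)]\prod_a t(y(a)).$$
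By Lemma 6, it also equals
$$\mathbb E\Bigl[\Pr(\omega\downarrow[n]=\omega_0\mid X)\,\mathbf 1[n+1\text{ has 1-type }i]\prod_a\frac{t(y(a))}{f}\,\mathbf 1[y(a)\in S_{a,n+1}]\Bigr].$$
Divide by $\prod_a t(y(a))$ and group the outcomes by the box $(S_{a,n+1})_{a\in[n]}$. This gives (10) with nonnegative coefficients. If some $t(y(a))$ is zero, both sides of (10) vanish. The identity itself shows that a box with a positive coefficient is admissible.

(2) Let $H$ be the set of admissible boxes. For each $a\in[n]$ and each pair of distinct full sets $T,T'$, take the question with features $\{\beta:\beta(a)=T\}$ and $\{\beta:\beta(a)=T'\}$. Its answers record the value of $\beta(a)$, or that it is undefined. Thus $M\le4^qn$, and we can take $r=2^q$.

We claim that no $h$ questions are shattered. Shattered questions concern distinct elements, since a box has at most one value at each element. As $h\ge4^qq^{qk}$, any $h$ shattered questions include $q^{qk}$ with the same pair $T,T'$. By Ramsey's theorem, $k$ of their elements form a $c$-chain for some $c$. By shattering, every link on this chain with values in $T\cup T'$ is admissible.

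Conflicts have fewer than $k$ pairs, so the same holds on the $c$-chain of every length $j$. Hence $e_j\ge s_i\,t(T\cup T')^j$ for all $j$, and
$$\ln Z(j)\ge\binom j2\ln t(T\cup T')-O(j).$$
Since $T$ and $T'$ are distinct full sets, $t(T\cup T')>f$. This contradicts Lemma 6 and proves the claim.

Apply Lemma 1 with $\kappa=2$ and $d=h$. The number of classes is within the stated bound. Every class misses a feature of every question, so its members use at most one value at each element. They are therefore restrictions of a single box with domain $[n]$. ∎

**Lemma 8 (Necessity).** *A projective MLN satisfies (P1), (P2) and (P3).*

*Proof.* Lemma 5 gives (P1), and Proposition 1 then gives (P3).

Suppose that $m$ conflicts are shattered by $L_i(\omega)$, where $\omega$ has at most $km$ elements. Take $\mathcal B$ from Lemma 7. Since $8^qkm+1\le h^3$, we have $|\mathcal B|\le\exp(18h\ln^2h)$.

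For $B\in\mathcal B$, let $L_B$ be the set of links that belong to an admissible restriction of $B$. Applying (10) to the sub-worlds of $\omega$ shows that every admissible link belongs to an admissible box. So the sets $L_B$ cover $L_i(\omega)$.

Each $L_B$ misses a feature of each conflict $F$. If some $(a,c)\in F$ has $c\notin B(a)$, then no link in $L_B$ contains $(a,c)$. Otherwise, any restriction of $B$ that is defined on all of $\operatorname{dom}F$ has a link containing $F$, and is inadmissible. In that case no link in $L_B$ is defined on all of $\operatorname{dom}F$.

Choose one feature of each of the $m$ conflicts, independently and uniformly. A given $L_B$ meets their intersection with probability at most $(1-1/k)^m$. By shattering, some $L_B$ always meets it. Hence
$$1\le\exp\bigl(18h\ln^2h-h^2/k\bigr).$$
This is false, because $k\le\ln h$ and $h\ge4^{24}$. ∎

Lemmas 3 and 8 give the main result.

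**Theorem 1.** *A quantifier-free MLN over unary and binary predicates, with any number of variables and arbitrary hard constraints, is projective if and only if it satisfies (P1), (P2) and (P3).*

## 6 The Partition Function of a Projective MLN

For an RBM, the partition function is $f^{\binom n2}(\sum_i s_i)^n$ [17]. We show that hard constraints can add only Gamma factors to a formula of this shape.

**Theorem 2.** *Let $\Phi$ be projective, and let $f$ be the constant of Lemma 6. There is a polynomial $p$ such that $e_n=f^np(n)$ for all sufficiently large $n$. If $p(n)=\rho\prod_{j=1}^d(n+a_j)$ over $\mathbb C$, then there is a constant $C$ such that, for all sufficiently large $n$,*
$$Z(n)=C\,f^{\binom n2}\rho^n\prod_{j=1}^d\Gamma(n+a_j).$$

*Proof.* Fix a 2-type whose chains are legal, and fix $i\in K_1$. Regard a link defined on the whole chain of length $n$ as a word in $\Sigma^n$. Let $\chi$ be the indicator function of the admissible words. These words are specified by finitely many forbidden subsequences. Hence they form a regular language that is closed under deleting letters.

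For a word $v$, put $\chi_v(y)=\chi(vy)$. There are finitely many such functions, and $\chi_{vc}\le\chi_v$ for every letter $c$. List the distinct ones as $g_1,g_2,\dots$, in an order that extends the pointwise order. Let $\mathcal V_j$ be the span of the first $j$, and let $\mathcal V$ be the span of all of them. The operator
$$(\mathsf Ag)(y)=\sum_{c\in\Sigma}t(c)\,g(cy)$$
preserves each $\mathcal V_j$. The contribution of $i$ to $e_n$ is $s_i$ times the value of $\mathsf A^n\chi$ at the empty word.

Suppose that $\mathcal V_j\ne\mathcal V_{j-1}$. Write $g_j=\chi_v$ and $T=\{c:\chi_{vc}=\chi_v\}$. Then $\mathsf A$ acts on $\mathcal V_j/\mathcal V_{j-1}$ as multiplication by $t(T)$. All eigenvalues of $\mathsf A$ on $\mathcal V$ arise in this way. We show that $T$ is empty or full.

Choose a linear functional on $\mathcal V$ that vanishes on $\mathcal V_{j-1}$ and equals $1$ at $\chi_v$. Since $\mathcal V$ has finite dimension, it is a finite combination $g\mapsto\sum_z\alpha_zg(z)$ of evaluations at words $z$. Now $\chi_{vy}$ equals $\chi_v$ if all letters of $y$ are in $T$, and belongs to $\mathcal V_{j-1}$ otherwise. Therefore
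$$\sum_z\alpha_z\,\chi(vyz)=\prod_{a=1}^n\mathbf 1[y(a)\in T]\qquad(y\in\Sigma^n).\tag{11}$$
By both parts of Lemma 7, the left side is a linear combination of $\exp(O(\ln^2n))$ functions $\prod_a\mathbf 1[y(a)\in\beta(a)]$ in which every $\beta(a)$ is full.

Suppose that $T$ is nonempty and not full. For each full set $S$, the vectors $\mathbf 1_S,\mathbf 1_T\in\mathbb R^\Sigma$ are linearly independent. Choose a linear functional $\xi_S$ with $\xi_S(\mathbf 1_S)=0$ and $\xi_S(\mathbf 1_T)=1$. Draw full sets $S_1,\dots,S_n$ independently and uniformly, and apply $\xi_{S_1}\otimes\dots\otimes\xi_{S_n}$ to (11). The right side becomes $1$. Each product on the left becomes zero, except with probability at most $(1-2^{-q})^n$. For large $n$, some choice makes all of them zero. This is a contradiction.

So every eigenvalue of $\mathsf A$ is $0$ or $f$. By the Jordan normal form, the contribution of $i$ is eventually $f^n$ times a polynomial. Summing over $i$ gives $p$. The formula for $Z(n)$ follows from $Z(n+1)=e_nZ(n)$. ∎

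Thus all these models share one form of prediction rule. Given a legal world of large size $n$, the next element has 1-type $i$ and admissible link $y$ with probability
$$\frac{s_i}{p(n)}\prod_{a=1}^n\frac{t(y(a))}{f}.$$

## 7 Comparison with Relational Block Models

For two variables and finite weights, (P1) holds because there are no higher factors. Condition (P2) holds because every conflict contains a pair with mismatched 1-types, and so has an empty feature. Condition (P3) consists of the counting identities from which [17] derives its criterion.

In an RBM, the 1-types are independent, and the pairs are independent given the 1-types. The following MLNs are all projective by Proposition 1, and none is an RBM. They have no soft formulas unless one is stated.

**Example 1 (Ranked networks).** Require that $<$ is a strict linear order and that $E(x,y)\to x<y$. Give $E(x,y)$ any weight $\theta$. A new element has $n+1$ possible ranks, and each of its edges can then be chosen freely. Hence $e_n=(n+1)(1+\exp\theta)^n$. Adding further linear orders gives polynomials $p$ of every positive degree.

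**Example 2 (Pólya's urn).** Let a unary predicate $C$ colour the elements. Require that $<$ linearly orders each colour class and relates no elements of different colours. If the classes have sizes $n_1$ and $n_2$, then $e=(n_1+1)+(n_2+1)=n+2$. The next element has the first colour with probability $(n_1+1)/(n+2)$. This is Laplace's rule of succession.

**Example 3 (A Chinese restaurant process).** A *local order* is a tournament in which no in-neighbourhood or out-neighbourhood contains a directed triangle. Require that $E$ is a disjoint union of local orders. This takes four variables.

Local orders are exactly the tournaments obtained from linear orders by reversing all arcs across a cut [3]. Fix a vertex in a local order of size $j$, and reverse the cut that makes it a source. This encodes the local order bijectively by a subset and a linear order of the other $j-1$ vertices. So a new vertex can be added in $2j$ ways.

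It follows that $e_n=2n+1$. A new element joins a given component of size $j$ with probability $j/(n+\frac12)$. The components therefore follow the Chinese restaurant process with concentration $\frac12$ [19].

**Example 4 (Links that do not extend).** Require an equivalence relation with at most three classes, such that the pairs in different classes are either all red or all blue. A world with one class has three extensions: the new element joins it, or starts a second class with red pairs, or starts one with blue pairs. Worlds with two or three classes also have three extensions. In a red world, a blue link to a single element is admissible but cannot be extended to the whole world. This is why Section 5 has to treat all partial links, and not only restrictions of total ones.

## 8 Decidability and Maximum Likelihood Learning

**Theorem 3.** *Consider quantifier-free MLNs with hard constraints that use either predicates of arity at most two, or at most three variables per formula.*

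1. *Projectivity is decidable when the numbers $\exp\theta_j$, for the finite weights $\theta_j$, are given as real algebraic numbers.*
2. *From the language and $k$ one can compute a number $N^*$ such that, for all real weights, an MLN is projective if and only if $P^{(n+1)}$ has marginal $P^{(n)}$ for all $n\le N^*$.*

*Proof.* First let the arities be at most two. The values of $\psi$ on legal worlds are monomials in the numbers $\exp\theta_j$. So (P1) and (P3) are finitely many explicit polynomial equations in these numbers. Condition (P2) is a finite check on the hard constraints. This proves (1).

For (2), there are finitely many possibilities for $K_1,\dots,K_k$. Fix one, and treat the values of $\psi$ on legal worlds as positive unknowns. Consistency between sizes $n$ and $n+1$ is a finite system of polynomial equations. By Hilbert's basis theorem, the systems up to some size imply all the others. Theorem 1 describes the positive solutions of the entire infinite system by an explicit finite formula. Since the theory of real closed fields is decidable, we can test for each size whether the systems up to that size imply this formula. The search terminates, and we take the maximum over the finitely many possibilities.

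Now allow any arities, with at most three variables. Atoms on at most two distinct elements can be coded by unary and irreflexive binary predicates. Call these atoms the *binary part* of a world. Atoms on at least four distinct elements occur in no grounding, and are independent fair coins. The atoms on exactly three elements $a,b,c$ occur only in the factor $\psi(\omega\downarrow\{a,b,c\})$. Summing them out gives a product of the form (2) on the binary part. This product defines a three-variable MLN $\Phi'$ over unary and binary predicates.

Given the binary part, the remaining atoms on different triples are independent. Their law on a triple depends only on the binary part of that triple, and not on $n$. Hence $\Phi$ is projective if and only if $\Phi'$ is, and consistency of $\Phi$ at any size implies that of $\Phi'$. Both claims follow. ∎

The restriction to quantifier-free formulas cannot be dropped.

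**Proposition 2.** *If formulas may contain quantifiers, projectivity is undecidable, even with one unary predicate, one binary predicate and a single formula of weight $\ln2$.*

*Proof.* By Trakhtenbrot's theorem [7], it is undecidable whether a sentence $\sigma$ over one binary predicate has a finite model with at least two elements. Give weight $\ln2$ to
$$\sigma\wedge\exists x\exists y\,(x\ne y)\wedge\forall x\,C(x),$$
where $C$ is a new predicate. If there is no such model, all the distributions are uniform, and the MLN is projective. Otherwise, $C(1)$ has probability $\frac12$ at size one and probability greater than $\frac12$ at the size of such a model. ∎

Theorem 1 also extends the constrained learning problem of [17]. Fix the formulas, over unary and binary predicates. If (P2) fails, no finite weights on the soft formulas make the MLN projective. Otherwise, the projective weights are exactly the solutions of (P1) and (P3). On this set, the log-likelihood of a legal $n$-world is
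$$\ln w(\omega)-\sum_{j=0}^{n-1}\ln e_j.$$
The numbers $e_j$ come from powers of the fixed matrices in the proof of Theorem 2. So the normalizing term needs only $O(n)$ arithmetic operations, whatever the number of variables in the formulas.

## 9 Conclusion

We have given a finite criterion for projectivity of quantifier-free MLNs on multi-relational graphs, with any number of variables and arbitrary hard constraints. The resulting class contains models with rankings, reinforcement and unboundedly many clusters. Nevertheless, membership in it is decidable, and all its partition functions have one eventual form.

The bound $N$ is far too large for direct use, and we have not determined the exact complexity of the decision problem. The criterion recognizes the projective MLNs but does not list them, and we do not know which polynomials occur in Theorem 2. Decidability remains open when predicates of arity at least three are combined with formulas in at least four variables.

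## References

1. D. Aldous. Exchangeability and related topics. *École d'Été de Probabilités de Saint-Flour XIII*, Springer, 1985.
2. N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021. arXiv:2107.08444.
3. L. Babai, P. J. Cameron. Automorphisms and enumeration of switching classes of tournaments. *Electron. J. Combin.* 7, 2000.
4. P. Beame, G. Van den Broeck, E. Gribkoff, D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.
5. P. J. Cameron. *Oligomorphic Permutation Groups*. Cambridge University Press, 1990.
6. P. Damaschke. Parameterized enumeration, transversals, and imperfect phylogeny reconstruction. *Theoret. Comput. Sci.* 351, 2006.
7. H.-D. Ebbinghaus, J. Flum. *Finite Model Theory*. Springer, 1995.
8. P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.
9. M. Furst, J. Saxe, M. Sipser. Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory* 17, 1984.
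10. R. Graham, B. Rothschild, J. Spencer. *Ramsey Theory*, 2nd ed. Wiley, 1990.
11. S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.
12. S. Janson. *Graphons, Cut Norm and Distance, Couplings and Rearrangements*. NYJM Monographs 4, 2013.
13. M. Jaeger, O. Schulte. Inference, learning, and population size: projectivity for SRL models. arXiv:1807.00564, 2018.
14. M. Jaeger, O. Schulte. A complete characterization of projectivity for statistical relational models. *IJCAI*, 2020.
15. O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.
16. V. Koponen. Domain size asymptotics for Markov logic networks. arXiv:2509.04192, 2025.
17. S. Malhotra, L. Serafini. On projectivity in Markov logic networks. *ECML PKDD*, 2022.
18. H. Mittal, A. Bhardwaj, V. Gogate, P. Singla. Domain-size aware Markov logic networks. *AISTATS*, 2019.
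19. J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.
20. M. Richardson, P. Domingos. Markov logic networks. *Machine Learning* 62, 2006.
21. V. Rödl, M. Schacht. Complete partite subgraphs in dense hypergraphs. *Random Structures Algorithms* 41, 2012.
22. C. R. Shalizi, A. Rinaldo. Consistency under sampling of exponential random graph models. *Ann. Statist.* 41, 2013.
23. F. Weitkämper. The generalised distribution semantics and projective families of distributions. arXiv:2211.06751, 2022.

## Appendix

### A.1: Lemma 1 (Partition)

For $H'\subseteq H$, let $\sigma_j(H')$ be the number of subsets of $\{Q_{j+1},\dots,Q_M\}$ that are shattered by $H'$. Questions with different indices count as different. This number cannot increase when $H'$ shrinks or $j$ grows. It is at least one for nonempty $H'$, which shatters the empty set. By assumption, $\sigma_0(H)\le(M+1)^d$.

Let $Q_j$ have features $E_1,\dots,E_g$, where $2\le g\le\kappa$. A set $\mathcal Y$ of later questions is shattered by all the sets $H'\cap E_\ell$ exactly when $\mathcal Y\cup\{Q_j\}$ is shattered by $H'$. There are $\sigma_{j-1}(H')-\sigma_j(H')$ such sets $\mathcal Y$. Hence
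$$\sum_{\ell=1}^g\sigma_j(H'\cap E_\ell)\le(g-1)\sigma_j(H')+\bigl(\sigma_{j-1}(H')-\sigma_j(H')\bigr)\le(g-1)\sigma_{j-1}(H').$$
So some feature $E$ of $Q_j$ satisfies
$$\sigma_j(H'\cap E)\le(1-1/\kappa)\,\sigma_{j-1}(H').\tag{12}$$

Build a tree of depth $M$ with root $H$. At a node $H'$ of depth $j-1$, fix a feature $E$ satisfying (12). The children of $H'$ are $H'\setminus E$ and the sets $H'\cap A$, for the answers $A\subseteq E$ of $Q_j$. Discard empty children. The leaves partition $H$, and each has the required intersection form.

Along a path, the value of $\sigma$ never increases. At each step that uses an answer, it is multiplied by at most $1-1/\kappa$. So a path has at most $\kappa d\ln(M+1)=D$ such steps. A leaf is determined by the indices and answers of these steps. Hence there are at most $(Mr+1)^D$ leaves. ∎

### A.2: Lemma 2 (Transversals)

Order the members of $\mathcal H$. A minimal transversal of size $z$ can be recovered in $z$ steps, each of which picks one of its elements from the first member not yet met. Each step has fewer than $k$ options. This proves the first claim.

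For the second claim, we use the sunflower lemma [8]. It states that among more than $k!\,(p-1)^k$ distinct sets of size $k$, there are $p$ whose pairwise intersections all equal one set, called the core.

Let $V$ be the union of the minimal transversals of size at most $z$. For $a\in V$, choose such a transversal $Y_a$ containing $a$. By minimality, some $E_a\in\mathcal H$ satisfies $E_a\cap Y_a=\{a\}$. Pad each $E_a$ to size $k$ with new elements that are used only for $a$. The padded sets are distinct.

If $|V|>k!\,(z+k)^k$, then $z+k+1$ of the padded sets form a sunflower. Its core contains no new element, so it has fewer than $k$ elements. Hence the index $a$ of some member of the sunflower lies outside the core. The core is then contained in $E_a\setminus\{a\}$, and so is disjoint from $Y_a$. Being a transversal, $Y_a$ must meet each of the $z+k+1$ members outside the core. These parts are disjoint, which contradicts $|Y_a|\le z$. ∎
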